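# Bayesian Risk as a Frequentist Guarantee for MDPs with General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian risk formulations score a policy in a Markov decision process (MDP) by applying a risk measure to the posterior distribution of its loss. We ask when this score bounds the loss in the true environment. For Dirichlet posteriors that give each state-action pair $c$ pseudo-transitions to a failure state, we find a sharp threshold at $c=2$.

If $c\ge2$, the entropic Bayesian risk satisfies an exponential inequality with no error term. Moreover, the true loss exceeds the posterior value-at-risk or CVaR at tail level $\alpha$, at any time during the first $N$ observations, with probability at most $5\alpha\log^2(1/\alpha)\log(2N)$. This holds for every finite MDP, discount factor and convex loss, with no minimum sample size. If $c<2$, almost all of the posterior can lie below the true loss.

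As a consequence, minimizing the Bayesian CVaR is minimax optimal, up to logarithms, for offline policy learning with Lipschitz convex losses.

## 1 Introduction

An MDP used for planning is usually estimated from data, and its objective is often more general than an expected total cost. Consider a treatment policy designed from clinical records. Controlling the worst of several side effects gives a convex loss of the occupancy measure, and many patient states will have been recorded only a few times. Before deployment, the designer needs a number that the true loss is unlikely to exceed.

Robust MDPs (Iyengar, 2005; Wiesemann et al., 2013) supply such a number. In their usual rectangular form, however, all rows of the transition kernel may err together. A less conservative approach applies a risk measure to a posterior distribution (Delage and Mannor, 2010; Lobo et al., 2020; Lin et al., 2022). Wang, Lin and Zhou (2025) combine this approach with the convex losses of Zhang et al. (2020) and derive a policy gradient method. Their link between the Bayesian risk and the true loss is a consistency theorem. The limit laws of Wu et al. (2018) and Wang and Zhou (2025) likewise fix the model and let the data grow.

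Such results do not cover large models with scarce data, where risk aversion matters most. The loss is nonlinear in the kernel, so each estimated row contributes a bias (Mannor et al., 2007). Over many rows the fluctuations average out while the biases persist, and the posterior can concentrate away from the truth. We show that two pessimistic pseudo-counts per row prevent the posterior from being too optimistic, however many rows there are. The proof rests on a new leave-one-out inequality for Dirichlet-weighted ratios.

The closest earlier result concerns a single mean. Gaffke (2005) conjectured that Bayesian bootstrap quantiles with one worst-case pseudo-observation are valid confidence bounds, and Vlassis and Thomas (2026) proved it; see also Ming et al. (2026). Their theorem has no logarithmic loss, but it treats a linear function of one Dirichlet vector. An MDP couples arbitrarily many such vectors nonlinearly, and one pseudo-observation turns out to be too few. Worst-case prior counts also appear in Walley (1996). Tiapkin et al. (2022) use logarithmically many pseudo-transitions to an absorbing state to control each row's quantile separately. To our knowledge, no earlier work proves finite-sample, dimension-free coverage for the posterior of the whole loss.

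We make four contributions. (1) We prove an exact finite-sample inequality for the entropic Bayesian risk. (2) We prove dimension-free coverage for posterior quantiles and CVaR. (3) We show that two pseudo-counts are necessary. (4) We determine the minimax rate of offline learning with convex losses, up to logarithms, and show that Bayesian risk minimization attains it.

## 2 Problem Formulation

Consider an MDP with state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, discount factor $\gamma\in(0,1)$, known initial distribution $\tau$, and unknown kernel $P^*$. Write $\mathcal X=\mathcal S\times\mathcal A$, and let $P_x$ be the row of a kernel $P$ at $x\in\mathcal X$. We allow $P$ to be substochastic, with the missing mass sent to a failure state. For a stationary policy $\pi$, define

$$\lambda^{\pi,P}_x=\sum_{t\ge0}\gamma^t\,\mathbb P\big((s_t,a_t)=x\big),\qquad d^{\pi,P}=(1-\gamma)\lambda^{\pi,P}.$$

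Let $F$ be any continuous convex function on the simplex $\Delta(\mathcal X)$. We charge failure by placing the missing occupancy in the worst way:

$$C(\pi,P)=\max\{F(d'):d'\in\Delta(\mathcal X),\ d'\ge d^{\pi,P}\}.$$

The true loss is $C^*(\pi)=C(\pi,P^*)=F(d^{\pi,P^*})$. For linear $F$, the failure state simply carries the largest one-step cost.

**Assumption 2.1.** The data are transitions $(x_i,s_i')$, $i\ge1$. Given the whole sequence $(x_i)$, the successors are independent and $s'_i\sim P^*_{x_i}$.

This covers simulators and the standard i.i.d. offline model. We condition on $(x_i)$ unless stated otherwise. Let $s'_{x,1},\dots,s'_{x,n_x}$ be the successors of $x$ among the first $N$ observations, where $n_x=0$ is allowed.

**Definition 2.1.** Under the posterior $\mu_N$ with $c>0$ pseudo-counts,

$$P_x=\frac{\sum_{i\le n_x}E_{x,i}\,\delta_{s'_{x,i}}}{\Gamma_x+\sum_{i\le n_x}E_{x,i}},\tag{1}$$

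where all $E_{x,i}\sim\mathrm{Exp}(1)$ and $\Gamma_x\sim\mathrm{Gamma}(c)$ are independent.

This is the conjugate Dirichlet posterior with prior mass $c$ on failure, in the limit of vanishing prior mass on the other states (Rubin, 1981).

Writing $C=C(\pi,P)$ with $P\sim\mu_N$, we consider

$$\mathrm{ERM}^N_t=\tfrac1t\log\mathbb E_{\mu_N}e^{tC},\qquad \mathrm{VaR}^N_\alpha=\inf\{u:\mu_N(C>u)\le\alpha\},$$

$$\mathrm{CVaR}^N_\alpha=\max\{\mathbb E_{\mu_N}[\xi C]:0\le\xi\le1/\alpha,\ \mathbb E_{\mu_N}\xi=1\}.$$

Probabilities in the theorems refer to the data, with $P^*$ fixed and arbitrary.

## 3 Frequentist Guarantees: Derivation and Sharpness

### 3.1 Preliminaries

Convexity reduces the loss to a value function with a simple algebraic structure.

**Lemma 3.1.** Fix $\pi$ and $\epsilon>0$. There is a continuous function $V\ge0$ on substochastic kernels such that, with $v=V(P^*)$:

1. $C(\pi,P)\ge C^*(\pi)-\epsilon+v-V(P)$ for all $P$.
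2. $V$ is a power series in the entries of $P$, with nonnegative coefficients and no constant term.
3. With all rows except $P_x$ fixed, $V=V_0+P_xy/(1-P_xz)$ for a constant $V_0$ and vectors $y\ge0$, $0\le z\le\gamma$.

The main technical result concerns the ratios in item 3.

**Lemma 3.2 (Leave-one-out inequality).** Let $y_i\ge0$ and $0<w_i\le1$ for $1\le i\le n$. Let $E_i\sim\mathrm{Exp}(1)$ and $\Gamma\sim\mathrm{Gamma}(2)$ be independent, and put

$$M=\mathbb E\exp\Big(-\frac{\sum_i y_iE_i}{\Gamma+\sum_i w_iE_i}\Big).$$

Let $M_i$ be the same expectation with index $i$ deleted from both sums. Then

$$\frac1n\sum_{i=1}^n\frac1{M_i}\le\frac1M.$$

The inequality has no error term, so nothing accumulates when we apply it to many rows. The lemmas are proved in Appendices A.1 and A.2.

### 3.2 Entropic Risk

**Theorem 1 (Exponential inequality).** Let $c\ge2$. For every policy $\pi$, $t>0$ and $N\ge0$,

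$$\mathbb E\exp\big(t\,[C^*(\pi)-\mathrm{ERM}^N_t]\big)\le1.$$

Moreover, for every $\delta\in(0,1)$,

$$\mathbb P\Big(\exists N\ge0:\ C^*(\pi)>\mathrm{ERM}^N_t+\frac{\log(1/\delta)}t\Big)\le\delta.$$

Letting $t\downarrow0$ shows that the posterior mean, and hence any risk measure dominating it, is at least the true loss in expectation. The proof is in Appendix A.3.

### 3.3 Quantiles and Coherent Risk

In Theorem 1, the scale $t$ must be chosen before seeing the successors. Quantiles need no such choice.

**Theorem 2 (Dimension-free coverage).** Let $c\ge2$, $0<\alpha\le e^{-2}$ and $N\ge1$. For every policy $\pi$,

$$\mathbb P\big(\exists k\le N:\ C^*(\pi)>\mathrm{VaR}^k_\alpha\big)\le5\alpha\log^2(1/\alpha)\log(2N).$$

The same bound holds for every risk measure dominating $\mathrm{VaR}_\alpha$, including $\mathrm{CVaR}_\alpha$.

Thus confidence $1-\delta$ requires only $\log(1/\alpha)=\log(1/\delta)+\mathcal O(\log\log(3N/\delta))$. The bound does not involve $S$, $A$, $\gamma$, $F$ or the coverage of the data. Some growth in $N$ is unavoidable in a statement uniform in $k$, by the law of the iterated logarithm for one Bernoulli parameter. The proof is in Appendix A.4.

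### 3.4 Necessity of Two Pseudo-Counts

**Theorem 3 (Sharp threshold).** Let $c<2\gamma$, and let $n>c(c+1)/(2\gamma-c)$ be an integer. There is $\epsilon>0$ with the following property. For every $m$, there is an MDP with $m+1$ states, one action and a linear loss in $[0,1]$ such that, given $n$ observations per state,

$$\mu_N\big(C\ge C^*-\epsilon\big)\le e^{-\epsilon^2m}$$

with probability at least $1-e^{-\epsilon^2m}$.

Every $c<2$ satisfies $c<2\gamma$ for some $\gamma<1$. In that case the coverage of $\mathrm{VaR}_\alpha$ and $\mathrm{CVaR}_\alpha$ tends to zero as $m\to\infty$, for every fixed $\alpha$. Hence $c=2$ is the smallest value for which a dimension-free guarantee can hold over all MDPs. The proof is in Appendix A.5.

### 3.5 Episodic Setting

Theorems 1 and 2 allow the posterior to be inspected after every batch of data. If the visited pairs depend on earlier transitions, as they do along trajectories, Assumption 2.1 can fail. We may then generate the data by reading from an i.i.d. list of successors for each pair, which gives two remedies.

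First, we can fix quotas $n_x$ in advance, use the first $n_x$ visits, and count missing observations as failures. Missing observations only increase $C$, so the fixed-sample bounds remain valid. Second, we can use all the data and take a union bound over count vectors. This multiplies the failure probability by at most $(N+1)^{SA}$.

## 4 Convergence Analysis

We now show that the Bayesian risk is also tight enough to select policies at the optimal rate. In this section $c=2$, and $K$ denotes a universal constant.

### 4.1 Conservativeness of the Bayesian Risk

**Assumption 4.1.** $|F(d)-F(d')|\le\frac12\|d-d'\|_1$ on $\Delta(\mathcal X)$.

Set $J=2^S$. If $F$ is a maximum of linear losses with costs in $[0,1]$, then $J$ may instead be their number. In particular, $J=1$ for a classical MDP.

**Theorem 4 (Width).** Suppose Assumption 4.1 holds, and fix $\pi$ and $\alpha,\delta\in(0,1)$. Let $m$ be the number of pairs with $\lambda_x^{\pi,P^*}>0$, and put

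$$\eta=\max_x\frac{\lambda_x^{\pi,P^*}}{n_x+2},\qquad\Lambda=\log\frac{3J}{\alpha\delta}.$$

With probability at least $1-\delta$,

$$\mathrm{CVaR}^N_\alpha-C^*(\pi)\le B(\pi):=K\Big(\sqrt{\eta\Lambda}+\eta\Lambda+\eta m\log(N+2m)\Big).$$

The proof is in Appendix A.6.

### 4.2 Minimax Optimality

Let $G(\pi)$ be the Bayesian risk $\mathrm{CVaR}_\alpha^N$ of $\pi$.

**Corollary 1 (Policy optimization).** Suppose Assumption 4.1 holds. Fix a finite policy class $\Pi$ and any comparator policy $\pi$, and take $\alpha=\big(\delta/(11|\Pi|\log(2N))\big)^2$. With probability at least $1-2\delta$, every $\hat\pi\in\Pi$ satisfies

$$C^*(\hat\pi)\le G(\hat\pi)\le C^*(\pi)+[G(\hat\pi)-G(\pi)]+B(\pi).$$

This follows from Theorems 2 and 4 and a union bound, because $5\alpha\log^2(1/\alpha)\le11\sqrt\alpha$. The first inequality certifies any output in $\Pi$, whether or not the optimizer found a global minimum.

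Suppose now that the $x_i$ are i.i.d. from a distribution $\beta$, and that $d^{\pi,P^*}\le\kappa\beta$ for the comparator. A Chernoff bound gives $\eta\le8\kappa\log(2m/\delta)/((1-\gamma)N)$ with probability at least $1-\delta$. Excess losses are at most one. Hence, for $\pi\in\Pi$, the minimizer of $G$ over $\Pi$ has excess loss

$$\widetilde{\mathcal O}\Bigg(\sqrt{\frac{\kappa\log(2J|\Pi|)}{(1-\gamma)N}}+\frac{\kappa m}{(1-\gamma)N}\Bigg).\tag{2}$$

For linear losses, the leading term depends on the size of the policy class, and only logarithmically on the size of the MDP.

To compete with all stationary policies, note that

$$|C(\pi,P)-C(\pi',P)|\le\|d^{\pi,P}-d^{\pi',P}\|_1\le\frac{\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1}{1-\gamma}.$$

A net with $\log|\Pi|\le SA\log(3N/(1-\gamma))$ therefore gives $\min_\Pi G\le G(\pi)+1/N$ for every $\pi$. Its minimizer has excess loss

$$\widetilde{\mathcal O}\Big(\sqrt{\kappa SA/((1-\gamma)N)}\Big)\tag{3}$$

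at every sample size, without knowledge of $\kappa$ or $\beta$.

**Theorem 5 (Lower bound).** Let $\gamma\ge1/2$, $\kappa\ge4$, $S,N\ge1$, and let $A$ be even. There are a loss satisfying Assumption 4.1, a distribution $\beta$, and a family of MDPs with $S+1$ states and $A$ actions, each having an optimal policy with $d^{\pi,P^*}\le\kappa\beta$. On some member of the family, any given learner that outputs a stationary policy has expected excess loss at least

$$\tfrac1{768}\min\Big\{1,\sqrt{\kappa SA/((1-\gamma)N)}\Big\}.$$

Thus (3) is optimal up to logarithms. The proof is in Appendix A.7.

In unnormalized units, (3) corresponds to $\widetilde{\mathcal O}(\kappa SA/((1-\gamma)^3\epsilon^2))$ samples. For the related problem of offline MDPs with many constraints, Chen et al. (2022) prove a lower bound of this order and an upper bound larger by a factor $1/(1-\gamma)$. For linear losses and deterministic policies, (2) recovers the known optimal rate of Li et al. (2024).

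## 5 Conclusions

With two failure pseudo-counts per state-action pair, the Bayesian risk is a finite-sample bound on the true loss for every finite MDP and convex loss. No smaller count works, and minimizing the resulting risk is statistically optimal up to logarithms.

Our results concern tabular Dirichlet posteriors. We do not give an efficient algorithm for global minimization. We also do not know whether the logarithmic factors in Theorem 2 can be removed at a single sample size.

## A Proof Details

We use two classical results. Prékopa's theorem (1973) states that integrating a log-concave function over some of its variables leaves a log-concave function. Ville's inequality states that a nonnegative supermartingale with initial mean at most one ever reaches $u$ with probability at most $1/u$.

### A.1 Proof of Lemma 3.1

Choose $g$ with $\langle g,\cdot\rangle\le F$ on the simplex and $\langle g,d^{\pi,P^*}\rangle\ge C^*(\pi)-\epsilon$. Put $r=\max_x g_x-g\ge0$, and define

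$$V(P)=\langle r,d^{\pi,P}-d^{\pi,0}\rangle,$$

where $0$ is the zero kernel. Placing the missing occupancy on a maximizer of $g$ gives $C(\pi,P)\ge\max_xg_x-\langle r,d^{\pi,P}\rangle$. This proves item 1. Expanding $V$ over paths proves item 2.

For item 3, split each trajectory at its visits to $x$, using the one-step reward $(1-\gamma)r$. Let $h$ be the discounted probability of reaching $x$. Given a transition from $x$ to $s'$, let $z(s')\le\gamma$ be the discounted probability of returning to $x$. Let $y_0(s')$ be the expected discounted reward after that transition, up to and including the return if there is one. None of these depends on $P_x$, and

$$V=V_0+h\sum_{j\ge0}(P_xz)^jP_xy_0.$$

Take $y=hy_0$. ∎

### A.2 Proof of Lemma 3.2

**Step 1: change of variables.** Put $T=\Gamma+\sum w_iE_i$, $D_i=E_i/T$ and $z_i=1-w_i$. Write

$$W=\sum w_iD_i,\qquad Z=\sum z_iD_i,\qquad Y=\sum y_iD_i.$$

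The density of $(D,T)$ on the positive orthant is $T^{n+1}(1-W)_+e^{-T(1+Z)}$. Define

$$\phi(D,T)=T^n(1-W)_+e^{-T(1+Z)-Y}.$$

Then $M=\int T\phi$ and $M_i=\int\phi|_{D_i=0}$. For the rest of this proof, probabilities and expectations refer to the density $\phi/\int\phi$. Set

$$a=\mathbb E\frac1{1-W}>1,\qquad b=\mathbb ET.$$

Integrating $-\partial\phi/\partial D_i$ gives

$$M_i/M=\ell_i/b,\qquad \ell_i:=w_ia+z_ib+y_i.$$

Both $\sum_i\partial_{D_i}(D_i\phi)$ and $\partial_T(T\phi)$ integrate to zero. Therefore

$$n=a-1+\mathbb E[TZ]+\mathbb EY,\qquad n+1=b+\mathbb E[TZ].$$

It follows that $b=a+\mathbb EY\ge a$ and $\ell_i-b=y_i-w_i\mathbb EY$. Consequently,

$$n-\sum_i\frac M{M_i}=\sum_i\frac{y_i}{\ell_i}-\mathbb EY\sum_i\frac{w_i}{\ell_i}.\tag{4}$$

We will prove

$$\sum_i\frac{w_i}{\ell_i}\le1-\frac1a,\qquad \sum_i\frac{y_i}{\ell_i}\ge\Big(1-\frac1b\Big)\mathbb EY.\tag{5}$$

Since $b\ge a$, these inequalities make (4) nonnegative, which is the lemma.

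**Step 2: the first inequality in (5).** Fix $T$ and let $a_T=\mathbb E[(1-W)^{-1}\mid T]$. Define

$$\nu_i=a_T+\frac{Tz_i+y_i}{w_i}\quad(i\le n),\qquad\nu_{n+1}=\nu_{n+2}=a_T.$$

Let $f$ be the density of a sum of independent exponentials with these $n+2$ rates. Writing the first $n$ summands as $w_iD_i$ shows that

$$f(p)\propto e^{-a_Tp}\int(p-W)_+e^{-TZ-Y}\,dD.$$

Thus $f'(1)=0$, by the definition of $a_T$. Since $f$ is log-concave, it is maximal at $1$.

Let $f_i$ be the convolution of $f$ with one more exponential of rate $\nu_i$. Then $f_i(1)\le f(1)$ and $f_i'=\nu_i(f-f_i)$. Size-biasing an exponential adds an independent copy of it, so

$$pf(p)=\sum_{i\le n+2}f_i(p)/\nu_i.\tag{6}$$

Put $\epsilon_i=1-f_i(1)/f(1)\ge0$. Differentiating (6) at $p=1$ gives $\sum_i\epsilon_i=1$. Evaluating (6) at $p=1$ and using $\nu_i\ge a_T$ gives

$$1=\sum_{i\le n+2}\frac{1-\epsilon_i}{\nu_i}\ge\sum_{i\le n+2}\frac1{\nu_i}-\frac1{a_T}=\sum_{i\le n}\frac1{\nu_i}+\frac1{a_T}.$$

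Now average over $T$. Since $\mathbb E\nu_i=\ell_i/w_i$ and $\mathbb Ea_T=a$, Jensen's inequality proves the claim.

**Step 3: the second inequality in (5).** For $p,q>0$, define

$$H(p,q)=\int(p-W)_+(q+Z)^{-(n+1)}e^{-Y}\,dD.$$

At $(1,1)$, the integrand is proportional to the marginal density of $D$.

Substitute $D_i=e^{\theta_i}$. The functions $W/p$, $\log(q+Z)$ and $Y$ are convex in $(\theta,\log p,\log q)$, and the Jacobian is $e^{\sum\theta_i}$. Since $(p-W)_+=p(1-W/p)_+$, the integrand is log-concave in these variables. By Prékopa's theorem, $\log H$ is concave in $(\log p,\log q)$.

Its gradient at $p=q=1$ is $(a,-b)$, because $\mathbb E[T\mid D]=(n+1)/(1+Z)$. Hence $H(p,q)\le H(1,1)p^aq^{-b}$. For $0\le u<1/w_i$, shifting $D_i$ by $u$ gives

$$
\begin{aligned}
\mathbb P(D_i>u)&=e^{-y_iu}\,\frac{H(1-w_iu,\,1+z_iu)}{H(1,1)}\\
&\le e^{-(y_i+w_ia)u}(1+z_iu)^{-b}\le(1+\ell_iu/b)^{-b}.
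\end{aligned}
$$

The last step uses $e^{-s}\le(1+s/b)^{-b}$ and $(1+s)(1+s')\ge1+s+s'$ for $s,s'\ge0$. For $u\ge1/w_i$ the probability is zero. Integrating in $u$ gives $\mathbb ED_i\le b/((b-1)\ell_i)$. Multiply by $y_i$ and sum. ∎

### A.3 Proof of Theorem 1

Increasing $c$ adds an independent Gamma variable to each denominator in (1). This decreases $P$ entrywise and increases $C$. So Theorems 1 and 2 need only be proved for $c=2$.

Take $V$ from Lemma 3.1 and define

$$L_N(t)=1\big/\mathbb E_{\mu_N}e^{-t(V-v)}.$$

Let $x=x_N$, and let $L_N^{-i}(t)$ be the same quantity with the $i$th observation of row $x$ deleted. With the other rows fixed, (1) and item 3 of Lemma 3.1 give

$$V=V_0+\frac{\sum_i y(s'_{x,i})E_{x,i}}{\Gamma_x+\sum_i(1-z(s'_{x,i}))E_{x,i}}.$$

By Lemma 3.2, the conditional expectation of $e^{-t(V-v)}$ is at most the harmonic mean of its $n_x$ leave-one-out versions. The harmonic mean is concave, so this inequality survives averaging over the other rows. That is,

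$$\frac1{n_x}\sum_iL_N^{-i}(t)\le L_N(t).$$

We now use the standard passage from leave-one-out inequalities to reverse martingales (see Manole and Ramdas, 2023). Let $\mathcal G_N$ be generated by the transition counts at time $N$ and all later observations. Given $\mathcal G_N$, the last successor is distributed as a uniform pick among those of row $x$. Hence

$$\mathbb E[L_{N-1}(t)\mid\mathcal G_N]\le L_N(t).\tag{7}$$

For fixed $N$, continue $x_1,\dots,x_N$ by cycling through $\mathcal X$. Along this auxiliary sequence, the posterior converges weakly to the point mass at $P^*$ almost surely. Since $V$ is bounded and continuous, $\mathbb EL_k(t)\to1$. By (7), $\mathbb EL_N(t)\le1$.

Thus $L_N(t),L_{N-1}(t),\dots,L_0(t)$ is a nonnegative supermartingale with initial mean at most one. Item 1 of Lemma 3.1 gives

$$e^{t[C^*(\pi)-\mathrm{ERM}^k_t]}\le e^{t\epsilon}L_k(t).$$

Take expectations for the first claim and apply Ville's inequality for the second. Then let $\epsilon\downarrow0$ and, for the second claim, $N\to\infty$. ∎

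### A.4 Proof of Theorem 2

If $C^*(\pi)>\mathrm{VaR}^k_\alpha+\epsilon$, then $\mu_k(V\le v)\le\alpha$ by item 1 of Lemma 3.1. It suffices to bound the probability that this happens for some $k\le N$, and then let $\epsilon\downarrow0$.

Write $\bar V_k=\mathbb E_{\mu_k}V$. Since $L_k(t)=1+t(\bar V_k-v)+\mathcal O(t^2)$ uniformly, $\bar V_N,\dots,\bar V_0$ is a nonnegative supermartingale with initial mean at most $v$. If $v=0$, then $\mu_k(V\le v)=1$ almost surely. So assume $v>0$.

**Shape of the posterior.** Under $\mu_k$, the $k$ weights $D_{x,i}$ of the observations in (1) have density proportional to $\prod_x(1-\sum_iD_{x,i})_+$. In the coordinates $\log D$, their density is log-concave. By item 2 of Lemma 3.1, either $V$ vanishes identically in $D$ or $\log V$ is convex in these coordinates. In both cases, Prékopa's theorem shows that $\log\mu_k(V\le u)$ is concave in $\log u$.

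For $0<s<1$, the map $D\mapsto sD$ sends $\{V\le u\}$ into $\{V\le su\}$ and does not decrease the density of $D$. Thus

$$\mu_k(V\le su)\ge s^k\mu_k(V\le u).$$

The concave function is therefore finite, with slopes in $[0,k]$. If $\mu_k(V\le v)\le\alpha$, a supporting line gives some $q\in(0,N]$ with

$$\mu_k(V\le u)\le\alpha(u/v)^q\qquad\text{for all }u>0.\tag{8}$$

**Case $q\le1$.** By (8),

$$\frac{\bar V_k}v\ge\int_0^{1/\alpha}\big(1-\alpha\max\{u,1\}\big)\,du=\frac{1-\alpha^2}{2\alpha}\ge\frac1{3\alpha}.$$

By Ville's inequality, this occurs for some $k\le N$ with probability at most $3\alpha$.

**Case $1<q\le N$.** Put $\ell=\log(1/\alpha)\ge2$. Since $(u/v)^q\le e^{q(u/v-1)}$, (8) shows that $q(V/v-1)$ stochastically dominates $\ell-E$, where $E\sim\mathrm{Exp}(1)$. Hence

$$L_k(\theta q/v)\ge(1-\theta)e^{\theta\ell}\qquad(0<\theta<1).$$

Following the method of mixtures (Robbins, 1970), define

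$$\bar L_k=\frac1{\log(2N)}\int_{1/2}^NL_k(s/v)\,\frac{ds}s.$$

In reverse time, this is again a nonnegative supermartingale with initial mean at most one. Restricting the integral to $[q/2,q]$ gives

$$\bar L_k\ge\frac1{\alpha\log(2N)}\int_0^{1/2}se^{-s\ell}\,ds\ge\frac{1-2/e}{\alpha\ell^2\log(2N)}.$$

This occurs for some $k\le N$ with probability at most $3.8\,\alpha\ell^2\log(2N)$. Finally, $3\le1.2\,\ell^2\log(2N)$, so the two cases add up to the stated bound. ∎

### A.5 Proof of Theorem 3

Take states $1,\dots,m$ with cost zero and an absorbing state with cost one. Let $\tau$ be uniform on $1,\dots,m$. Each of these states repeats with probability $p$ and otherwise moves to the absorbing state. With $b_j=P(j\mid j)$ and $g(b)=1/(1-\gamma b)$,

$$C=1-\frac{1-\gamma}m\sum_jg(b_j).$$

Under the joint law of the data and the posterior draw, the $b_j$ are i.i.d. With probability $np(1-p)^{n-1}$, exactly one repeat is observed, and then $b_j\sim\mathrm{Beta}(1,n+c-1)$. Since $g(b)\ge1+\gamma b+\gamma^2b^2$,

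$$\mathbb Eg(b_j)\ge1+\gamma p(1-p)^{n-1}\cdot\frac n{n+c}\Big(1+\frac{2\gamma}{n+c+1}\Big).$$

The hypothesis on $n$ says that $\frac n{n+c}\big(1+\frac{2\gamma}{n+c+1}\big)>1$. Since $g(p)=1+\gamma p+\mathcal O(p^2)$, we can fix a small $p>0$ with

$$2\epsilon:=(1-\gamma)\big(\mathbb Eg(b_j)-g(p)\big)>0.$$

By Hoeffding's inequality, the event $C\ge C^*-\epsilon$ has joint probability at most $e^{-2\epsilon^2m}$. Markov's inequality, applied to its posterior probability, finishes the proof. ∎

### A.6 Proof of Theorem 4

We work under the joint law of the data and $P\sim\mu_N$. Write $\lambda=\lambda^{\pi,P^*}$, $d^*=d^{\pi,P^*}$ and $d=d^{\pi,P}$. We keep only the $m$ pairs with $\lambda_x>0$ and their states, since the posterior chain can leave them only by failing.

There are $r_1,\dots,r_J\in[0,1]^{\mathcal X}$ with

$$C-C^*(\pi)\le\max_j\langle r_j,d^*-d\rangle.\tag{9}$$

For a maximum of linear losses, take one minus each cost vector. In general, Assumption 4.1 gives $C-C^*(\pi)\le\sum_x(d_x^*-d_x)_+$. Both occupancies use the same policy, so the indicators of sets of states suffice.

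**Step 1: concentration of the rows.** For $f:\mathcal S\to[-1,1]$, put

$$e_x(f)=(P_x-P_x^*)f,\qquad \sigma_x^2(f)=\mathrm{Var}_{P_x^*}(f),\qquad \nu_x=n_x+2.$$

Then $e_x(f)=\sum_{i\le\nu_x}E_i\xi_i/\sum_{i\le\nu_x}E_i$. Here $n_x$ of the $\xi_i$ are independent, centered, bounded by two and of variance $\sigma_x^2(f)$. The other two equal $-P_x^*f$.

The denominator has mean $\nu_x$ and is independent of the ratio. For $|\theta|\le1/4$, Jensen's inequality gives

$$\mathbb Ee^{\theta\nu_xe_x(f)}\le\prod_i\mathbb E\frac1{1-\theta\xi_i}\le\exp\big(2\nu_x\theta^2\sigma_x^2(f)+3|\theta|\big).\tag{10}$$

We used $(1-u)^{-1}\le1+u+2u^2$ for $|u|\le1/2$, and $(1-|\theta|)^{-2}\le e^{3|\theta|}$.

For $\theta\in[-1/4,1/4]^m$, let

$$\Psi(f,\theta)=\sum_x\nu_x\big(\theta_xe_x(f)-2\theta_x^2\sigma_x^2(f)\big).$$

The rows are independent, so $\mathbb Ee^\Psi\le e^m$. Also, $\Psi$ is $\mathcal O(N+2m)$-Lipschitz in the supremum norm of its at most $2m$ arguments. A union bound over a grid of mesh $1/(N+2m)$ shows that, with probability at least $1-e^{-L}$,

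$$\sup\Psi\le R:=L+Km\log(N+2m).$$

Choose the signs of the $\theta_x$ to match those of $e_x(f)$, and set $\theta_x=0$ wherever the term is negative. Since $\lambda_x\le\eta\nu_x$, we obtain, for all $f$ and $\theta$ simultaneously,

$$\sum_x\lambda_x|\theta_x||e_x(f)|\le2\sum_x\lambda_x\theta_x^2\sigma_x^2(f)+\eta R.\tag{11}$$

**Step 2: decomposition.** Fix $r\in[0,1]^{\mathcal X}$. Let $u,u^*\in[0,1]^{\mathcal S}$ be the value functions of the reward $(1-\gamma)r$ under $P$ and $P^*$. Put $\Delta=u-u^*$, $\bar\Delta_x=P_x^*\Delta$ and $e_x=e_x(u)$. The Bellman and flow equations give, for every $\psi$,

$$\Delta(s)=\gamma\sum_a\pi(a|s)(\bar\Delta_{sa}+e_{sa}),\qquad\sum_{s,a}\lambda_{sa}\big(\psi(s)-\gamma P^*_{sa}\psi\big)=\langle\tau,\psi\rangle.\tag{12}$$

Taking $\psi=\Delta$ yields

$$\langle r,d-d^*\rangle=\gamma\sum_x\lambda_xe_x(u^*)+\gamma\sum_x\lambda_xe_x(\Delta).\tag{13}$$

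**Step 3: the first term of (13).** By convexity,

$$u^*(s)^2\le\sum_a\pi(a|s)\big[(1-\gamma)+\gamma(P^*_{sa}u^*)^2\big].$$

Taking $\psi=(u^*)^2$ in (12) gives the total variance bound $\gamma\sum_x\lambda_x\sigma_x^2(u^*)\le1$ (compare Azar et al., 2013). By (10), for $0<t\le1/(4\eta)$,

$$\log\mathbb E\exp\Big(-t\gamma\sum_x\lambda_xe_x(u^*)\Big)\le2t^2\eta+3t\eta m.$$

So, with probability at least $1-e^{-L}$, the first term is at least $-(\sqrt{8\eta L}+4\eta L+3\eta m)$.

**Step 4: the second term of (13).** Put

$$X_1=\sum_x\lambda_x|\bar\Delta_xe_x|,\qquad X_2=\sum_x\lambda_xe_x^2,\qquad X=2X_1+X_2.$$

Let $h$ be either $1$ or $1+u^*$, and write $\bar h_x=P^*_xh$ and $\rho_x=\bar\Delta_x/\bar h_x$. Since $h(s)\ge\gamma\sum_a\pi(a|s)\bar h_{sa}$, Cauchy–Schwarz gives

$$\frac{\Delta(s)^2}{h(s)}\le\gamma\sum_a\pi(a|s)\frac{(\bar\Delta_{sa}+e_{sa})^2}{\bar h_{sa}}.$$

Take $\psi=\Delta^2/h\ge0$ in (12), divide by $\gamma$, and subtract $\sum_x\lambda_x\bar\Delta_x^2/\bar h_x$. This gives

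$$\sum_x\lambda_xP_x^*\big[(\Delta-\rho_xh)^2/h\big]\le X.$$

For $h=1$, this says $\sum_x\lambda_x\sigma_x^2(\Delta)\le X$. For $h=1+u^*$, it gives $\sum_x\lambda_x\sigma_x^2(\Delta-\rho_xu^*)\le2X$, where $|\bar\Delta_x|\le2|\rho_x|$. Applying $\sigma^2(f+g)\le2\sigma^2(f)+2\sigma^2(g)$ twice, we get

$$\sum_x\lambda_x\bar\Delta_x^2\sigma_x^2(u^*)\le24X,\qquad\sum_x\lambda_x\bar\Delta_x^2\sigma_x^2(u)\le50X.$$

Now use (11) three times.

- With $f=u$ and $\theta_x=e_x/4$, it gives $X_2\le5\eta R$, since $\sigma_x^2(u)\le1/4$.
- With $f=u$ and $\theta_x=\bar\Delta_x/400$, it gives $X_1\le X/4+400\eta R$. Hence $X\le1610\eta R$.
- With $f=\Delta$ and $\theta_x=1/4$, it gives $\sum_x\lambda_x|e_x(\Delta)|\le X/2+4\eta R\le809\eta R$.

**Step 5: passage to CVaR.** Let $\varphi(L)=K(\sqrt{\eta L}+\eta L+\eta m\log(N+2m))$. For a suitable $K$, (9) and Steps 1–4 give

$$\mathbb P\big(C-C^*(\pi)>\varphi(L)\big)\le2Je^{-L}\qquad(L\ge0).$$

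Let $U$ be the least $L\ge0$ with $C-C^*(\pi)\le\varphi(L)$. Then $\mathbb Ee^{U/2}\le3J$, so $\mathbb E_{\mu_N}e^{U/2}\le3J/\delta$ with probability at least $1-\delta$.

On that event, Jensen's inequality gives $\mathbb E_{\mu_N}[\xi U]\le2\Lambda$ for every density $\xi\le1/\alpha$. Since $\varphi$ is concave and increasing, $\mathrm{CVaR}^N_\alpha-C^*(\pi)\le\varphi(2\Lambda)$. ∎

### A.7 Proof of Theorem 5

We use Assouad's method, with a loss that forces the policy to spread over many actions.

**Construction.** Take states $1,\dots,S$ with $\tau$ uniform, and an absorbing state $o$. At each $s\le S$, group the actions into pairs. Give the two actions of each pair opposite signs $\omega_{sa}\in\{\pm1\}$, uniformly and independently across pairs. Action $a$ moves from $s$ to $o$ with probability $(1-\gamma)(1-\epsilon\omega_{sa})$ and otherwise stays at $s$, where

$$\epsilon=\tfrac1{64}\min\Big\{1,\sqrt{\kappa SA/((1-\gamma)N)}\Big\}.$$

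Let $\beta_{sa}=2/(\kappa SA)$ for $s\le S$, and put the remaining mass on $(o,1)$. With all sums over $s\le S$ and $a\in\mathcal A$, define

$$\bar d_{sa}=\min\{d_{sa},2/(SA)\},\qquad F(d)=1-\sum\bar d_{sa}.$$

This loss is convex and satisfies Assumption 4.1. The flow equations read $\sum_ad_{sa}(1+\gamma-\gamma\epsilon\omega_{sa})=1/S$ for each $s\le S$. Therefore

$$(1+\gamma)\sum\bar d_{sa}\le1+\gamma\epsilon\sum\bar d_{sa}\omega_{sa}.\tag{14}$$

Consider the policy that is uniform on the positive actions and plays action 1 at $o$. It satisfies $d\le\kappa\beta$ and attains the largest possible value,

$$\sum\bar d_{sa}=\frac1{1+\gamma-\gamma\epsilon}\ge\frac{1+\gamma\epsilon/2}{1+\gamma}.$$

**Bound for any learner.** Flipping one pair of signs changes two rows, each by at most $32(1-\gamma)\epsilon^2$ in Kullback–Leibler divergence. The divergence between the two data laws is thus at most $128N(1-\gamma)\epsilon^2/(\kappa SA)$. By Pinsker's inequality, their total variation distance is at most $1/8$.

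For the learner's output $\hat\pi$, put

$$\hat d_{sa}=\min\Big\{\frac{\hat\pi(a|s)}{S(1+\gamma)},\frac2{SA}\Big\}.$$

This depends on $\omega$ only through the data, so $\mathbb E\sum\hat d_{sa}\omega_{sa}\le1/8$. The flow equations give $\sum|\bar d_{sa}-\hat d_{sa}|\le\epsilon/2$. Hence $\mathbb E\sum\bar d_{sa}\omega_{sa}\le1/4$.

By (14), the excess loss averaged over $\omega$ is at least $\gamma\epsilon/(4(1+\gamma))\ge\epsilon/12$. Some $\omega$ attains at least this average. ∎
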